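\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,epigraph}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\title{On the divergences for which Doob's consistency theorem holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
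By Doob's theorem, the Bayesian posterior is consistent at prior-almost every parameter of every identifiable model. We determine which regularizers can replace the KL divergence in the variational form of Bayes' rule without losing this guarantee. We allow every penalty that is invariant under relabellings of the parameter, convex or not, and consider i.i.d.\ models with an atomless prior in which each observation has a log-likelihood that is bounded in the parameter. The guarantee survives if and only if the generalized posterior is uniformly contiguous to the Bayesian one. Otherwise consistency fails at every parameter of a location model on the circle. For $f$-divergences the criterion is $f(t)=t\log t+O(t)$ as $t\to\infty$. We also make it explicit for mixtures of R\'enyi divergences, and KL is their only weighted average that meets it. When likelihoods may vanish, a related necessary condition applies to all invariant rules that use only the sample size, the prior and the likelihood function. It shows that no such tuning of the learning rate gives Doob's theorem for an $\alpha$-divergence with $0<\alpha\ne1$. Finally, in a Gaussian sequence model with a Brownian-type prior, every $\alpha$-divergence posterior with $\alpha>1$ converges to half the true variance parameter, whenever the prior allows that value.
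\end{abstract}

\tableofcontents

\section{Introduction}

\setlength{\epigraphwidth}{0.7\textwidth}
\setlength{\epigraphrule}{0pt}
\epigraph{\itshape And what should they know of England who only England know?}{\textsc{Rudyard Kipling}, \textit{The English Flag}, 1891}

The Bayesian posterior minimizes the expected negative log-likelihood plus the Kullback--Leibler (KL) divergence from the prior \cite{Zel88}. Generalized variational inference (GVI) treats the divergence in this problem as a modelling choice \cite{KJD22}. This raises a basic question: which statistical guarantees of Bayes' rule are shared by other regularizers, and which belong to KL?

Casado-Telletxea and Rivasplata \cite{CR26} recently gave an answer within the $\alpha$-divergence family. In regular parametric models, and in the range of $\alpha$ they treat, only $\alpha=1$ produces a Gaussian limit and a width of order $n^{-1/2}$. They ask which properties of a general regularizer govern its asymptotics, and whether a data-dependent regularization strength can make up for a different divergence.

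In this paper we ask the corresponding questions about the most widely applicable guarantee that Bayesian inference has. Doob's theorem \cite{Doo49} states that in any identifiable model the posterior finds the true parameter, except on a set of prior probability zero. It involves no rate, no smoothness and no restriction on dimension. A method without this property can fail to learn with positive probability even when the model and the prior are both correct.

We prove a converse. Among penalties that do not depend on how the parameter is labelled, Doob's theorem holds exactly for those whose posteriors cannot give appreciable mass to a set that the Bayesian posterior considers negligible. Thus consistency alone, if required across models, determines the regularizer up to modifications that leave the posterior contiguous to that of Bayes.

\subsection{Contributions and related work}

Earlier characterizations of the KL regularizer rest on exact algebraic requirements, such as independence of subsystems \cite{SJ80}, agreement between sequential and batch updating \cite{BHW16}, or additivity within the $f$-divergences \cite{MT26}. Additivity and data processing alone leave all mixtures of R\'enyi divergences \cite{MPST21}. Our requirement is statistical and asymptotic.

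Sufficient conditions for the consistency of generalized posteriors are given in \cite{Kno19,Mil21}, under regularity assumptions on the loss. Explicit solutions of the unrestricted GVI problem appear in \cite{Alq21,WN26}, and their limit laws for $\alpha$-divergences in \cite{CR26}. In nonparametric models the Bayesian posterior can be Hellinger inconsistent at a point of the KL support of the prior \cite{BSW99,BW25}, and tempering removes this failure \cite{WH01,Zha06}. Kleijn \cite{Kle21} uses a weak form of contiguity to turn Bayesian limits into frequentist ones. His contiguity relates two laws of the data, whereas ours relates two posteriors. We know of no published necessary and sufficient condition on a general regularizer for Doob's theorem.

Our main contributions are the following. Observations are i.i.d.\ and priors are atomless throughout.

\begin{enumerate}
\item \textbf{A converse to Doob's theorem.} To each invariant penalty $D$ we attach a number $\dd(D)\in[0,1]$ that measures its failure of contiguity to Bayes. Over models whose log-likelihood is bounded in the parameter for each observation, $\dd(D)$ is exactly the worst-case limiting posterior mass away from the truth (Theorem~\ref{thm:main}).

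\item \textbf{Two complete classifications.} We compute $\dd(D)$ for every $f$-divergence with generator finite on $(0,\infty)$ (Theorem~\ref{thm:f}), and for every mixture of R\'enyi divergences with finite mixing measures (Theorem~\ref{thm:renyi}). It is always $0$ or $1$ in these classes.

\item \textbf{Data-dependent regularization.} Allowing likelihoods to vanish, we obtain a necessary condition for every invariant rule based on the sample size, the prior and the likelihood function (Theorem~\ref{thm:rules}). No learning rate chosen from these inputs gives Doob's theorem for an $\alpha$-divergence with $0<\alpha\neq1$. Moreover, no such rule satisfies Doob's theorem and is also Hellinger consistent throughout the KL support.
\end{enumerate}

The proofs borrow three ideas. Counterexamples in which one rare observation dominates the likelihood are classical for maximum likelihood \cite{Bah58}. Lemma~\ref{lem:mono} is the usual monotonicity of subdifferentials. The model in Corollary~\ref{cor:support} is a variant of the one in \cite{BSW99}.

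Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:example} exhibits the failure of Doob's theorem in a standard Gaussian model, and Section~\ref{sec:concl} discusses limitations. The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generalized variational inference}

Parameter and sample spaces are Borel subsets of Polish spaces, and $\rho$ denotes the metric on the parameter space $\Theta$. A \emph{prior} is an atomless Borel probability measure $\Pi$ on $\Theta$. A \emph{loss} is a measurable function $L:\Theta\to(-\infty,\infty]$ that is bounded below and has $\Pi(L<\infty)>0$. Its Bayesian posterior $B_L$ is given by
\[
\frac{dB_L}{d\Pi}=\frac{e^{-L}}{\int e^{-L}\,d\Pi}.
\]
A \emph{penalty} assigns a value $D(Q\|\Pi)\in[0,\infty]$ to each prior $\Pi$ and each probability measure $Q\ll\Pi$, with $D(\Pi\|\Pi)=0$. The regularization strength $\eta$ is absorbed into $D$. For a bounded loss, the GVI objective and its set of approximate minimizers are
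\begin{equation}\label{eq:gvi}
J_L(Q):=\int L\,dQ+D(Q\|\Pi),\qquad
\cS(L):=\{Q\ll\Pi:\ J_L(Q)\le\inf J_L+1\}.
\end{equation}
The set $\cS(L)$ is nonempty and contains all exact minimizers. We use it because minimizers need not exist.

A \emph{relabelling} from $(\Theta,\Pi)$ to $(\Theta',\Pi')$ is a measure-preserving Borel bijection between subsets of full measure. Our only assumption on the penalty is the following.

\begin{assumption}[Invariance]\label{ass:inv}
$D(\Phi_\#Q\|\Phi_\#\Pi)=D(Q\|\Pi)$ for every relabelling $\Phi$.
\end{assumption}

\begin{remark}
Every divergence that satisfies the data processing inequality is invariant, as one sees by applying the inequality to $\Phi$ and to its inverse. This covers $f$-divergences and R\'enyi divergences. Nonlinear functions of these, such as the square roots in PAC-Bayes bounds, are invariant as well. Wasserstein penalties and parametric variational families are not covered.
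\end{remark}

\subsection{Asymptotic analysis}

A \emph{model} consists of a prior and a family of laws $P_\theta$ with jointly measurable densities $p_\theta(x)$ with respect to a $\sigma$-finite measure. We require that $\theta\mapsto P_\theta$ be injective and that $\sup_\theta p_\theta(x)<\infty$ for each $x$. The model is \emph{positive} if also $\inf_\theta p_\theta(x)>0$ for each $x$. Given i.i.d.\ observations from $P_{\theta_0}$, put
\[
L_n(\theta):=-\sum_{i=1}^n\log p_\theta(X_i).
\]
In a positive model each $L_n$ is bounded. Data-dependent measures $Q_n$ are \emph{consistent at $\theta_0$} if, almost surely, $Q_n(\rho(\theta,\theta_0)>\varepsilon)\to0$ for every $\varepsilon>0$.

We use Doob's theorem in the form of \cite[Corollary 2.3 and Theorem 2.4]{Mil18}. For any measurable identifiable family and any prior, the Bayesian posterior is consistent at $\Pi$-almost every $\theta_0$. Also, for each $g\in L^1(\Pi)$ and $\Pi$-almost every $\theta_0$, the posterior mean of $g$ converges almost surely to $g(\theta_0)$.

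We say that $D$ has the \emph{Doob property} if the first conclusion holds for GVI in every positive model. That is, for $\Pi$-almost every $\theta_0$ and every $\varepsilon>0$,
\[
\sup_{Q\in\cS(L_n)}Q(\rho(\theta,\theta_0)>\varepsilon)\longrightarrow0\qquad\text{almost surely}.
\]

\section{Main results}\label{sec:main}

\subsection{The general case}

Define the \emph{defect} of an invariant penalty by
\begin{equation}\label{eq:defect}
\dd(D):=\lim_{b\downarrow0}\ \sup\big\{Q(A):\ L\text{ bounded},\ Q\in\cS(L),\ B_L(A)\le b\big\}.
\end{equation}
Any two priors are related by a relabelling, so the defect does not depend on the prior. Its definition involves neither a model nor a sample size. It vanishes exactly when, for every sequence of bounded losses, the generalized posteriors are contiguous to the Bayesian ones.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|z|$ be the distance from $z\in\mathbb T$ to $0$.

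\begin{theorem}[Converse to Doob's theorem]\label{thm:main}
Let $D$ be a penalty satisfying Assumption~\ref{ass:inv}.
\begin{enumerate}
\item[(1)] In every positive model, for $\Pi$-almost every $\theta_0$ and every $\varepsilon>0$,
\[
\limsup_{n\to\infty}\ \sup_{Q\in\cS(L_n)}Q(\rho(\theta,\theta_0)>\varepsilon)\le\dd(D)\qquad\text{almost surely}.
\]
\item[(2)] For each $\varepsilon\in(0,1/2)$ there is a positive model on $\mathbb T$, with the uniform prior, such that for every $\theta_0\in\mathbb T$ the Bayesian posterior is consistent and
\[
\liminf_{n\to\infty}\ \inf_{Q\in\cS(L_n)}Q(|\theta-\theta_0|>\varepsilon)\ge(1-2\varepsilon)\,\dd(D)\qquad\text{almost surely}.
\]
It is a location model: one observes $(K,\theta-Z)\in\mathbb N\times\mathbb T$, where the law of $(K,Z)$ is known. Each log-likelihood is a trigonometric polynomial in $\theta$.
\end{enumerate}
In particular, $D$ has the Doob property if and only if $\dd(D)=0$.
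\end{theorem}

Part (1) follows quickly from Doob's theorem, and the substance is in part (2). When $\dd(D)=1$, it says that in the limit the $\varepsilon$-neighbourhood of the truth receives at most its prior mass $2\varepsilon$. Both parts concern all of $\cS(L_n)$. The criterion is therefore the same for any way of selecting a posterior from this set, including exact minimization when that is possible.

The difficulty is that a failure of contiguity concerns specially chosen losses, whereas $L_n$ is a random sum, and the minimizers of an arbitrary penalty need not depend continuously on the loss. We modify the given losses so that the failure withstands every perturbation of a prescribed size. We then combine the modified losses into a single i.i.d.\ model.

\begin{remark}
Every defect $s\in(0,1)$ occurs. Put $D(Q\|\Pi)=(1-s)\KL(R\|\Pi)$ if $Q=s\Pi+(1-s)R$ for a probability measure $R$, and $D=\infty$ otherwise. Then $\cS(L)$ consists of these mixtures with $\KL(R\|B_L)\le1/(1-s)$, and $\dd(D)=s$.
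\end{remark}

\subsection{The $f$-divergence case}

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, put $f(0):=f(0+)$, and let $D_f(Q\|\Pi):=\int f(dQ/d\Pi)\,d\Pi$.

\begin{theorem}\label{thm:f}
If
\begin{equation}\label{eq:fcond}
f(t)=t\log t+O(t)\qquad\text{as }t\to\infty,
\end{equation}
then $\dd(D_f)=0$. Otherwise $\dd(D_f)=1$.
\end{theorem}

The behaviour of $f$ near zero is irrelevant, so the Jeffreys divergence $\KL(Q\|\Pi)+\KL(\Pi\|Q)$ has the Doob property. At infinity there is almost no freedom: an extra term $\pm t\log\log t$ already gives defect one.

The $\alpha$-divergence $D_\alpha$ has generator $f_\alpha(t)=(t^\alpha-\alpha t+\alpha-1)/(\alpha(\alpha-1))$, extended by continuity to $\alpha=0,1$. By Theorem~\ref{thm:f}, $\eta D_\alpha$ has the Doob property only when $\alpha=\eta=1$.

\subsection{The additive case}

For $\alpha\in(0,\infty]$ let
\[
R_\alpha(Q\|\Pi):=\frac1{\alpha-1}\log\int\Big(\frac{dQ}{d\Pi}\Big)^\alpha d\Pi
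\]
be the R\'enyi divergence, with the usual conventions at $\alpha=1,\infty$ and for pairs that are not absolutely continuous \cite{vEH14}. Consider
\begin{equation}\label{eq:mix}
D(Q\|\Pi)=\int R_\alpha(Q\|\Pi)\,m(d\alpha)+\int R_\alpha(\Pi\|Q)\,m'(d\alpha),
\end{equation}
where $m,m'$ are finite Borel measures on $(0,\infty]$. The reason for this class is \cite[Theorem 2]{MPST21}. Call a pair bounded if its density ratio is bounded away from $0$ and $\infty$. Any divergence that is additive over products, satisfies data processing and is finite on bounded pairs has the form \eqref{eq:mix} on those pairs.

\begin{theorem}\label{thm:renyi}
The penalty \eqref{eq:mix} has $\dd(D)=0$ if
\begin{equation}\label{eq:mcond}
m(\{1\})=1,\qquad m((1,\infty])=0,\qquad\int_{(0,1)}\frac{\alpha}{1-\alpha}\,m(d\alpha)<\infty.
\end{equation}
Otherwise $\dd(D)=1$. In particular, if $m$ is a probability measure and $m'=0$, then $D$ has the Doob property if and only if $D=\KL$.
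\end{theorem}

Thus $\KL+R_{1/2}$ has the Doob property, although it differs from KL by an unbounded amount. In contrast, $(1-s)\KL+sR_2$ has defect one for every $s\in(0,1]$.

\subsection{Data-dependent regularization}

To allow the penalty to be tuned, we now drop the variational form. A \emph{rule} assigns a probability measure $U_n(\Pi,L)\ll\Pi$ to each sample size, prior and loss. We require only that it commute with relabellings, and that it be unchanged when $L$ is altered by a constant or on a null set.

A rule has the \emph{Doob property on all models} if $U_n(\Pi,L_n)$ is consistent at $\Pi$-almost every $\theta_0$ in every model, positive or not. For almost every $\theta_0$, the function $L_n$ is almost surely a loss, so this makes sense.

\begin{theorem}\label{thm:rules}
Suppose that a rule $U$ has the Doob property on all models. Then for every $\delta>0$ there is $b\in(0,1)$ with the following property. If $n\ge1/b$, the loss $L$ takes countably many values, $\Pi(L<\infty)\le b$ and $A\subseteq\{L<\infty\}$, then
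\[
B_L(A)\le b\quad\Longrightarrow\quad U_n(\Pi,L)(A)\le\delta.
\]
\end{theorem}

The first consequence concerns the data-dependent strength $\eta_n$ proposed in \cite{CR26}. Whatever such a choice achieves in regular models, it does not restore Doob's theorem.

\begin{corollary}[Tuned $\alpha$-divergences]\label{cor:tuning}
Let $\alpha_n\in(0,\infty)\setminus\{1\}$ be any deterministic sequence. Let $U$ be a rule such that, for each loss with finitely many values, $U_n(\Pi,L)$ minimizes $\int L\,dQ+\eta D_{\alpha_n}(Q\|\Pi)$ over $Q\ll\Pi$ for some $\eta=\eta(n,\Pi,L)\in(0,\infty)$. Then $U$ does not have the Doob property on all models.
\end{corollary}

The second consequence concerns a standard reason for modifying Bayes' rule. Say that $\theta_0$ is in the \emph{KL support} if $\Pi(\KL(P_{\theta_0}\|P_\theta)<\varepsilon)>0$ for all $\varepsilon>0$. A rule has the \emph{support property} if, in every model and at every such $\theta_0$, the mass it gives to each Hellinger neighbourhood of $P_{\theta_0}$ tends to one almost surely. The posterior built from the square root of the likelihood has this property \cite{WH01}, and the Bayesian posterior does not \cite{BSW99}.

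\begin{corollary}[Incompatible guarantees]\label{cor:support}
No rule has both the support property and the Doob property on all models.
\end{corollary}

\section{Example: the variance of a Gaussian process}\label{sec:example}

The model in Theorem~\ref{thm:main} is built to defeat a given penalty. We now show that the failure also occurs in a familiar model, through a direct calculation.

Fix $a>1$ and $0<v_-<v_+$. Under the prior, $v$ is uniform on $V=[v_-,v_+]$ and, given $v$, the coordinates of $\theta\in\ell^2$ are independent with
\[
\theta_j\sim\mathcal N(0,vj^{-a}).
\]
Each observation is $\theta$ plus a sequence of independent standard normal variables. This is Gaussian process regression in white noise, and $a=2$ is the eigenvalue decay of Brownian motion. Almost surely $v=\lim_m m^{-1}\sum_{j\le m}j^a\theta_j^2$, so $v$ is a measurable function of $\theta$. By Doob's theorem, its Bayesian posterior is consistent for prior-almost every true value $(v_0,\theta_0)$.

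The loss is unbounded here. For $\alpha>1$ and $\eta>0$ we take the $\alpha$-divergence posterior in its explicit form (see \cite{CR26}):
\begin{equation}\label{eq:alphapost}
\frac{dQ_n}{d\Pi}=\Big[\frac{\alpha-1}{\eta}\,(\tau_n-L_n)\Big]_+^{p},\qquad p=\frac1{\alpha-1},
\end{equation}
where $\tau_n$ makes the total mass one.

\begin{proposition}\label{prop:gp}
Let $\alpha>1$ and $\eta>0$. For prior-almost every $(v_0,\theta_0)$ and every $\varepsilon>0$,
\[
Q_n(|v-v_*|>\varepsilon)\longrightarrow0\quad\text{in probability},\qquad v_*:=\max\Big\{v_-,\ \frac{a-1}{a}\,v_0\Big\}.
\]
\end{proposition}

The limit depends on neither $\alpha$ nor $\eta$. For $a=2$ it is $v_0/2$ whenever that value lies in $V$. Since $v_*<v_0$ almost surely, equal-tailed credible intervals for $v$ have coverage tending to zero. In regular parametric models the same posteriors have coverage tending to one \cite{CR26}, so that conservative behaviour does not extend to hierarchical models.

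\section{Conclusions and future work}\label{sec:concl}

For invariant penalties and positive models, Doob's theorem is equivalent to uniform contiguity with the Bayesian posterior, and the defect gives the exact worst-case error. Among $f$-divergences this leaves only generators of the form $t\log t+O(t)$. Among weighted averages of R\'enyi divergences it leaves only KL.

These results concern guarantees over all correctly specified models. They do not contradict the consistency of GVI in regular models, and they say nothing against its use under misspecification. Theorem~\ref{thm:rules} gives a necessary condition only. It does not cover tuning methods that use individual observations or the geometry of the model, such as cross-validation.

Two questions seem natural. The first is to find the criterion for penalties that use the geometry of $\Theta$, including restricted variational families. The second is to find it for models whose log-likelihood is bounded uniformly in the observation, where no single observation can dominate the sample.

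\begin{thebibliography}{MPST21}\small
\bibitem[Alq21]{Alq21} P.~Alquier. Non-exponentially weighted aggregation: regret bounds for unbounded loss functions. \emph{ICML}, 2021.
\bibitem[Bah58]{Bah58} R.~R. Bahadur. Examples of inconsistency of maximum likelihood estimates. \emph{Sankhy\=a} 20, 1958.
\bibitem[BGT87]{BGT87} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem[BHW16]{BHW16} P.~G. Bissiri, C.~C. Holmes and S.~G. Walker. A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B} 78, 2016.
\bibitem[BSW99]{BSW99} A.~Barron, M.~J. Schervish and L.~Wasserman. The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.} 27, 1999.
\bibitem[BW25]{BW25} N.~Bariletto and S.~G. Walker. On a necessary condition for posterior inconsistency. arXiv:2510.18126, 2025.
\bibitem[CR26]{CR26} I.~Casado-Telletxea and O.~Rivasplata. On the asymptotic behaviour of $\alpha$-divergence generalized posteriors. arXiv preprint, October 2026.
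\bibitem[Doo49]{Doo49} J.~L. Doob. Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}. CNRS, 1949.
\bibitem[Kec95]{Kec95} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[KJD22]{KJD22} J.~Knoblauch, J.~Jewson and T.~Damoulas. An optimization-centric view on Bayes' rule: reviewing and generalizing variational inference. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem[Kle21]{Kle21} B.~J.~K. Kleijn. Frequentist validity of Bayesian limits. \emph{Ann. Statist.} 49, 2021.
\bibitem[Kno19]{Kno19} J.~Knoblauch. Frequentist consistency of generalized variational inference. arXiv:1912.04946, 2019.
\bibitem[Mil18]{Mil18} J.~W. Miller. A detailed treatment of Doob's theorem. arXiv:1801.03122, 2018.
\bibitem[Mil21]{Mil21} J.~W. Miller. Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{J. Mach. Learn. Res.} 22, 2021.
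\bibitem[MPST21]{MPST21} X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica} 89, 2021.
\bibitem[MT26]{MT26} K.~McAlinn and K.~Takanashi. When is generalized Bayes Bayesian? A decision-theoretic characterization of loss-based updating. arXiv:2602.01573, 2026.
\bibitem[Rud91]{Rud91} W.~Rudin. \emph{Functional Analysis}, second edition. McGraw-Hill, 1991.
\bibitem[SJ80]{SJ80} J.~E. Shore and R.~W. Johnson. Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. \emph{IEEE Trans. Inform. Theory} 26, 1980.
\bibitem[vEH14]{vEH14} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem[WH01]{WH01} S.~Walker and N.~L. Hjort. On Bayesian consistency. \emph{J. R. Stat. Soc. B} 63, 2001.
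\bibitem[WN26]{WN26} J.~Westerhout and H.~D. Nguyen. Exact solutions to unrestricted generalized variational inference problems. arXiv:2606.25492, 2026.
\bibitem[Zel88]{Zel88} A.~Zellner. Optimal information processing and Bayes's theorem. \emph{Amer. Statist.} 42, 1988.
\bibitem[Zha06]{Zha06} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.
\end{thebibliography}

\appendix
\section{Proofs for the main results}\label{app}

We use two classical facts about finite atomless Borel measures.
\begin{enumerate}
\item[(I)] Any two such measures of equal total mass are related by a measure-preserving Borel bijection between sets of full measure \cite[Theorem 17.41]{Kec95}. Hence two countable partitions whose corresponding pieces have equal prior mass are matched by a relabelling.
\item[(II)] Given finitely many such measures $\mu_i$, a set $E$ and $s\in[0,1]$, there is $E'\subseteq E$ with $\mu_i(E')=s\mu_i(E)$ for all $i$. This is Lyapunov's convexity theorem \cite[Theorem 5.5]{Rud91}.
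\end{enumerate}
Write $\osc h=\sup h-\inf h$. Adding a constant to $L$ changes neither $B_L$ nor $\cS(L)$.

\begin{lemma}\label{lem:mono}
If $L,L'$ are bounded, $Q\in\cS(L)$ and $Q'\in\cS(L')$, then $\int(L'-L)\,d(Q'-Q)\le2$.
\end{lemma}

\begin{proof}
Both penalties are finite. They cancel when we add the inequalities $J_L(Q)\le J_L(Q')+1$ and $J_{L'}(Q')\le J_{L'}(Q)+1$.
\end{proof}

The next lemma produces a sharply concentrated likelihood that misleads GVI even after a large perturbation.

\begin{lemma}\label{lem:trap}
Let $D$ satisfy Assumption~\ref{ass:inv} and let $\Pi$ be uniform on $\mathbb T$. Let $\varepsilon,\zeta>0$ with $\varepsilon+\zeta<1/2$, and let $M\ge0$. There is a real trigonometric polynomial $T$ with
\[
\int e^{-T}d\Pi=1,\qquad\int_{|z|>\zeta}e^{-T}d\Pi\le\zeta,
\]
such that, for every measurable $h$ with $\osc h\le M$ and every $Q'\in\cS(T+h)$,
\[
Q'(|z|>\varepsilon+\zeta)\ge(1-2\varepsilon)\dd(D)-4\zeta.
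\]
\end{lemma}

\begin{proof}
Put $\Gamma_0=2+2\log(1/\zeta)$ and $\Gamma=(M+\Gamma_0+4)/\zeta$. By \eqref{eq:defect} there are a bounded $L$, a measure $Q\in\cS(L)$ and a set $A$ with
\[
B_L(A)\le e^{-\Gamma},\qquad Q(A)\ge\dd(D)-\zeta.
\]
Normalize $L$ so that $\int e^{-L}d\Pi=1$. Applying (II) twice gives sets $C\subseteq C'$ with
\[
\Pi(C')=B_L(C')=2(\varepsilon+\zeta),\qquad Q(A\cap C')=2(\varepsilon+\zeta)Q(A),\qquad\Pi(C)=B_L(C)=2\zeta.
\]
Let $A'=A\setminus C'$ and $S=\lceil L\rceil-\Gamma\one_{A'}-\Gamma_0\one_C$. Then
\begin{equation}\label{eq:Smass}
\int_Ce^{-S}d\Pi\ge2\zeta e^{\Gamma_0-1}=\frac{2e}{\zeta},\qquad
\int_{C^c}e^{-S}d\Pi\le1+e^{\Gamma}B_L(A)\le2.
\end{equation}

The function $S$ takes finitely many values. By (I) and invariance, we may relabel all these objects so that, up to null sets, $C=\{|z|\le\zeta\}$, $C'=\{|z|\le\varepsilon+\zeta\}$, and $S$ is constant on each of finitely many arcs. Such a function is the almost everywhere limit of uniformly bounded trigonometric polynomials that majorize it almost everywhere. Indeed, take continuous majorants that equal $S$ away from its jumps, and approximate them uniformly from above. Since $Q\ll\Pi$, dominated convergence and \eqref{eq:Smass} give a trigonometric polynomial $T\ge S$ with
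\[
\int(T-S)\,dQ\le1,\qquad\int_{C^c}e^{-T}d\Pi\le\zeta\int_Ce^{-T}d\Pi.
\]

Now let $Q'\in\cS(T+h)$, and write
\[
T+h-L=-\Gamma\one_{A'}+(T-S)+g,\qquad g=h+\lceil L\rceil-L-\Gamma_0\one_C.
\]
We have $\osc g\le M+1+\Gamma_0$ and $\int(T-S)\,d(Q'-Q)\ge-1$. Lemma~\ref{lem:mono} therefore gives
\[
\Gamma\big(Q(A')-Q'(A')\big)\le2+1+(M+1+\Gamma_0)=\Gamma\zeta.
\]
Hence $Q'(A')\ge(1-2\varepsilon-2\zeta)Q(A)-\zeta\ge(1-2\varepsilon)\dd(D)-4\zeta$, and $A'$ is disjoint from $C'$. Finally, add a constant to $T$ so that $e^{-T}$ integrates to one.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
(1) By Doob's theorem, for $\Pi$-almost every $\theta_0$ we have $B_{L_n}(\rho(\theta,\theta_0)>\varepsilon)\to0$ almost surely. The losses $L_n$ are bounded, so the claim follows from \eqref{eq:defect}.

(2) Choose $T_1,T_2,\dots$ recursively from Lemma~\ref{lem:trap}, with parameters
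\[
\zeta_k=(1/2-\varepsilon)2^{-k},\qquad M_k=k^2\max_{j<k}\osc T_j\qquad(M_1=0).
\]
Let $\mathbb P(K=k)=1/(k(k+1))$ for $k\ge1$, and let $Z$ have density $e^{-T_k}$ given $K=k$. One observes $(K,Y)$ with $Y=\theta-Z$, so
\[
p_\theta(k,y)=\frac{e^{-T_k(\theta-y)}}{k(k+1)}.
\]
The law of $Y$ given $K=k$ tends to $\delta_\theta$ as $k\to\infty$, so the family is identifiable and defines a positive model. The Bayesian posterior is consistent at some $\theta_0$ by Doob's theorem, hence at every $\theta_0$ by translation.

Fix $\theta_0$. For each $k$, consider three events for the infinite sample.
\begin{itemize}
\item The first two observations with $K_i\ge k$ both have $K_i=k$. Since $\mathbb P(K\ge k)=1/k$, this has probability $(k+1)^{-2}$.
\item The first $k^2$ observations all have $K_i\le k$. This has probability $(1-\frac1{k+1})^{k^2}\le e^{-k/2}$.
\item The first observation with $K_i=k$ has $|Z_i|>\zeta_k$. This has probability at most $\zeta_k$.
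\end{itemize}
By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. Also $k_n:=\max_{i\le n}K_i\to\infty$. So, for all large $n$, the maximum $k=k_n$ is attained at a single index $i$, we have $n\le k^2$, and $|Y_i-\theta_0|\le\zeta_k$. For such $n$,
\[
L_n(\theta)=T_k(\theta-Y_i)+h(\theta),\qquad\osc h\le M_k.
\]
Translation by $Y_i$ is a relabelling. Lemma~\ref{lem:trap} thus shows that every $Q\in\cS(L_n)$ satisfies
\[
Q(|\theta-\theta_0|>\varepsilon)\ge Q(|\theta-Y_i|>\varepsilon+\zeta_k)\ge(1-2\varepsilon)\dd(D)-4\zeta_k.
\]
Since $\zeta_{k_n}\to0$, the claim follows.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:f}}
\begin{proof}
Subtracting a multiple of $t-1$ from $f$ changes neither $D_f$ nor \eqref{eq:fcond}, so we may assume $f\ge0$.

\emph{Suppose that \eqref{eq:fcond} holds.} Write $f=f_++f_-$, where $f_+(t)=f(t\vee1)$ and $f_-(t)=f(t\wedge1)$. Then $f_-$ is nonincreasing, and $|f_+(t)-t\log t|\le c(1+t)$ for some $c$ and all $t\ge0$. Let $L$ be bounded with $\int e^{-L}d\Pi=1$, and put $B=B_L$. Since $\int L\,dQ+\KL(Q\|\Pi)=\KL(Q\|B)$, the objective $J_L(Q)$ is within $2c$ of $\KL(Q\|B)+D_{f_-}(Q\|\Pi)$.

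Let $Q\in\cS(L)$ have $\Pi$-density $r$. Both of the last two terms are then finite. For $s\in(0,1)$, let $R$ have density $(r\wedge s)+we^{-L}$, where $w\in[0,1]$ makes the total mass one. Then $D_{f_-}(R\|\Pi)\le D_{f_-}(Q\|\Pi)+f(s)$. The inequality $J_L(Q)\le J_L(R)+1$ therefore gives
\begin{equation}\label{eq:QR}
\KL(Q\|B)\le\KL(R\|B)+f(s)+4c+1.
\end{equation}
The increasing function $G(x)=x\log(1+x)$ satisfies $G(x)-1\le x\log x\le G(x)$ and $G(x+1)\le G(x)+x+2$. Hence
\[
\KL(Q\|B)\ge\int r\log(1+re^L)\,d\Pi-1,\qquad
\KL(R\|B)\le\int(r\wedge s)\log(1+re^L)\,d\Pi+3.
\]
Substituting in \eqref{eq:QR} yields $\int(r-s)_+\log(1+re^L)\,d\Pi\le f(s)+4c+5$. For $\lambda>0$, split a set $A$ according to whether $re^L\le\lambda$ to obtain
\[
Q(A)\le\lambda B(A)+s+\frac{f(s)+4c+5}{\log(1+\lambda)}.
\]
This bound is uniform in $L$. Letting $B(A)\to0$, then $\lambda\to\infty$, then $s\to0$ shows that $\dd(D_f)=0$.

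\emph{Suppose that \eqref{eq:fcond} fails.} Let $f'$ be the right derivative. The function $f'(t)-\log t$ is unbounded on $[1,\infty)$, since otherwise integration would give \eqref{eq:fcond}. So there are $t_k\to\infty$ such that $\chi_k:=f'(t_k)-\log t_k$ tends to $+\infty$ or to $-\infty$.

Fix $\delta\in(0,1/4)$. Let $L=-u\one_E$, where $u=\log t_k+\chi_k/2$ and $\Pi(E)=a\le1/2$ is chosen below. Put $j(q)=-uq+af(q/a)$, a convex function with right derivative $f'(q/a)-u$. Jensen's inequality and $f\ge0$ give $J_L(Q)\ge j(Q(E))$. For $q\in\{\delta,1-\delta\}$, the measure $q\Pi(\cdot\mid E)+(1-q)\Pi(\cdot\mid E^c)$ has objective at most $j(q)+\max_{[\delta,2]}f$. Thus every $Q\in\cS(L)$ satisfies
\begin{equation}\label{eq:j}
j(Q(E))\le\min\{j(\delta),j(1-\delta)\}+\max_{[\delta,2]}f+1.
\end{equation}

If $\chi_k\to+\infty$, take $a=\delta/t_k$. The slope of $j$ is at least $\chi_k/2$ on $[\delta,1]$, so \eqref{eq:j} forces $Q(E^c)\ge1-2\delta$ for large $k$. However, $B_L(E^c)\le e^{-u}/a=e^{-\chi_k/2}/\delta\to0$.

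If $\chi_k\to-\infty$, take $a=1/t_k$. The slope of $j$ is at most $\chi_k/2$ on $(0,1]$, so \eqref{eq:j} forces $Q(E)\ge1-2\delta$ for large $k$. However, $B_L(E)\le2ae^u=2e^{\chi_k/2}\to0$.

In both cases $\dd(D_f)\ge1-2\delta$, and $\delta$ is arbitrary.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:renyi}}
\begin{proof}
Write $m_1=m(\{1\})$ and $m_+=m((1,\infty])$. Let $\Lambda$ be the integral in \eqref{eq:mcond}, and let $\|m'\|$ be the total mass of $m'$. R\'enyi divergences are nonnegative, are at most $R_\infty$, and satisfy data processing \cite{vEH14}. Directly from the definition, if $Q'\ge sQ$ with $s\in(0,1)$, then
\begin{equation}\label{eq:dom}
\begin{aligned}
R_\alpha(Q'\|\Pi)&\le R_\alpha(Q\|\Pi)+\tfrac{\alpha}{1-\alpha}\log(1/s)&&(0<\alpha<1),\\
R_\alpha(\Pi\|Q')&\le R_\alpha(\Pi\|Q)+\log(1/s)&&(0<\alpha\le\infty).
\end{aligned}
\end{equation}

\emph{Case 1: \eqref{eq:mcond} holds.} Normalize $\int e^{-L}d\Pi=1$. Then $J_L(Q)$ is $\KL(Q\|B_L)$ plus terms of the two types in \eqref{eq:dom}. Comparing $Q\in\cS(L)$ with $(Q+B_L)/2$ and using the convexity of KL gives
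\[
\KL(Q\|B_L)\le\tfrac12\KL(Q\|B_L)+(\Lambda+\|m'\|)\log2+1.
\]
So $\KL(Q\|B_L)$, which is finite, is bounded uniformly in $L$. By data processing, $Q(A)\log(1/B_L(A))\le\KL(Q\|B_L)+\log2$. Hence $\dd(D)=0$.

\emph{Case 2: $(m_1,m_+)\ne(1,0)$.} Partition $\Theta$ into $E_1,\dots,E_N$ with $\Pi(E_j)=c_Ne^{-j}$; note that $1\le c_N\le e$. Let $L=-j$ on $E_j$, so that $B_L(E_j)=1/N$. Pick $Q_N\in\cS(L)$. Along a subsequence, $\sum_jQ_N(E_j)\delta_{j/N}$ converges weakly to a law $\nu$ on $[0,1]$. Let $\bar x$ be its mean and $\hat x$ the maximum of its support. We show that $\nu$ is a point mass.

First, $N^{-1}\int L\,dQ_N\to-\bar x$. Data processing gives $\KL(Q_N\|\Pi)\ge\sum_jjQ_N(E_j)-\log N-1$. It also gives, for $\alpha>1$ and any set $F$,
\[
R_\alpha(Q_N\|\Pi)\ge\log\frac1{\Pi(F)}+\frac{\alpha}{\alpha-1}\log Q_N(F),
\]
where the last coefficient is $1$ for $\alpha=\infty$. Take $F=\bigcup_{j>xN}E_j$ with $x<\hat x$. Then $\Pi(F)\le2e^{1-xN}$ and $\liminf Q_N(F)>0$. Hence $\liminf N^{-1}R_\alpha(Q_N\|\Pi)\ge\hat x$, and Fatou's lemma yields
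\begin{equation}\label{eq:lower}
\liminf N^{-1}J_L(Q_N)\ge(m_1-1)\bar x+m_+\hat x.
\end{equation}

Next, fix $x\in[0,1]$, take $j=j_N$ with $j/N\to x$, and let $Q'=(1-1/N)\Pi(\cdot\mid E_j)+\Pi/N$. Its density is at most $e^j$, so $R_\alpha(Q'\|\Pi)\le j\le N$ for all $\alpha$. By \eqref{eq:dom} with $Q=\Pi$, we have $R_\alpha(Q'\|\Pi)=O(\log N)$ for each $\alpha<1$, and $R_\alpha(\Pi\|Q')\le\log N$ for all $\alpha$. Since $\int L\,dQ'\le-(1-1/N)j$, dominated convergence gives
\[
\limsup N^{-1}J_L(Q')\le\sigma x,\qquad\sigma:=m_1+m_+-1.
\]
Combining this with \eqref{eq:lower}, we obtain
\[
\sigma\bar x+m_+(\hat x-\bar x)\le\min_{x\in[0,1]}\sigma x.
\]
If $m_+>0$, this forces $\hat x=\bar x$. If $m_+=0$, then $\sigma\ne0$, which forces $\bar x\in\{0,1\}$. Either way $\nu=\delta_{\bar x}$. For $\delta>0$, the union of the $E_j$ with $|j/N-\bar x|<\delta$ has $Q_N$-mass tending to one and $B_L$-mass at most $2\delta+1/N$. Hence $\dd(D)=1$.

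\emph{Case 3: $(m_1,m_+)=(1,0)$ and $\Lambda=\infty$.} Fix $b,\delta\in(0,1)$. Let $\Pi(E)=a$, and let $L$ be constant on $E$ and on $E^c$, with $\int e^{-L}d\Pi=1$ and $B_L(E^c)=b$. Then $J_L(\Pi)=\KL(\Pi\|B_L)\le-\log(b(1-b))$ for every $a$. If $Q(E)\ge\delta$, data processing gives
\[
J_L(Q)\ge\int_{(0,1)}\frac{\big[-\log\big(a^{1-\alpha}+(1-\delta)^\alpha\big)\big]_+}{1-\alpha}\,m(d\alpha).
\]
As $a\downarrow0$, the right side increases to $\Lambda\log\frac1{1-\delta}=\infty$. So for small $a$, every $Q\in\cS(L)$ has $Q(E^c)>1-\delta$. Hence $\dd(D)=1$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:rules}}
\begin{proof}
Lemma~\ref{lem:mono} is not available for general rules, so we construct a model that reproduces prescribed losses exactly.

Suppose that the conclusion fails for some $\delta$. Then for every $b\in(0,1)$ there is a \emph{violation}: a triple $(n,L,A)$ satisfying the stated conditions, with $B_L(A)\le b$ and $U_n(\Pi,L)(A)>\delta$. Starting from a violation for $b/2$ and enlarging $A$, we may assume that $L$ takes finitely many values on $C:=\{L<\infty\}\setminus A$. Adding a constant, we may assume that $\lambda:=e^{-L}\le1$.

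\emph{Step 1: the model.} Take the uniform prior on $[0,1)$. We recursively define integers $n_k$, finite families $\cP_k$ of disjoint half-open intervals, and the law of a \emph{mark of type $k$}. Start with $n_0=2$ and $\cP_0=\{[0,1)\}$.

Given $\cP_{k-1}$, split each $E\in\cP_{k-1}$ into half-open intervals $E',E''$ with $|E''|=2^{-k-1}|E|$. Choose a violation $(n_k,L,A)$ with
\[
b\le\min\Big\{\frac1{2n_{k-1}},\ 2^{-k-2},\ \min_E|E''|\Big\}.
\]
Let $\varphi_C,\varphi_A$ be the right-continuous nonincreasing rearrangements of $\lambda\one_C$ and $\lambda\one_A$. Both vanish on $[b,\infty)$, and $\varphi_C$ has finitely many steps. For an integer $N$ and $1\le i\le N$, define
\[
\lambda_{E,i}(\theta)=
\begin{cases}
\varphi_C\big((\theta+i|E'|/N)\bmod|E'|\big),&\theta\in E',\\
\varphi_A\big((\theta+i|E''|/N)\bmod|E''|\big),&\theta\in E'',\\
0,&\theta\notin E.
\end{cases}
\]
Its means over $E'$ and $E''$ are $\mu_E=|E'|^{-1}\int_C\lambda\,d\Pi>0$ and $\mu_E''=|E''|^{-1}\int_A\lambda\,d\Pi$. They satisfy $\mu_E''/\mu_E\le2^{k+1}b/(1-b)\le1$.

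For fixed $\theta\in E$, the average $N^{-1}\sum_i\lambda_{E,i}(\theta)$ is a Riemann sum of a monotone function with values in $[0,1]$. It is therefore within $1/N$ of $\mu_E$ on $E'$, and within $1/N$ of $\mu_E''$ on $E''$. Choose $N\ge2/\min_E\mu_E$. Then
\begin{equation}\label{eq:marks}
\sum_{i=1}^N\frac{\lambda_{E,i}(\theta)}{2N\mu_E}\ \text{ is at most }\tfrac34\text{ on }E\text{, and at least }\tfrac14\text{ on }E'.
\end{equation}
If $\theta\in E\in\cP_{k-1}$, a mark of type $k$ equals $(E,i)$ with probability $\lambda_{E,i}(\theta)/(2N\mu_E)$, and equals $*$ with the remaining probability. If $\theta$ lies in no interval of $\cP_{k-1}$, the mark is a Bernoulli$(\theta)$ variable.

On each $E'$ these probabilities are step functions. Define $\cP_k$ by cutting every $E'$ into finitely many half-open intervals of length at most $2^{-k}$ on which all of them are constant.

An observation consists of a type and a mark of that type. The type is $k\ge1$ with probability $1/n_k$. Otherwise it is $0$ and there is no mark. This is well defined because $n_k\ge2n_{k-1}$.

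The set $H=\bigcap_k\bigcup\cP_k$ has measure $\prod_{k\ge1}(1-2^{-k-1})\ge1/2$. A parameter in $H$ is identified by the shrinking intervals in its marks. Any other parameter is identified by its Bernoulli marks for large $k$. Finally, relabel by translating the complement of $H$ by $2$. We obtain a model on a Borel subset of $\mathbb R$ in which $H$ is at distance at least one from its complement.

\emph{Step 2: inconsistency on $H$.} Let $\theta_0\in H$. Let $F_k$ be the event that the first $n_k$ observations include exactly one of type $k$ and none of larger type, and that this observation has a mark of the form $(E,i)$. We have $\sum_{j\ge k}1/n_j\le2/n_k$ and $n_k\ge4$, so \eqref{eq:marks} gives
\[
\mathbb P(F_k)\ge\tfrac14(1-2/n_k)^{n_k}\ge\tfrac1{64}.
\]
On $F_k$, every other observation has a likelihood that is constant on $E$. The constant is almost surely positive, because $\theta_0\in E$. Thus $e^{-L_{n_k}}$ is proportional to $\lambda_{E,i}$.

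For each $y>0$, the sets $C\cap\{\lambda=y\}$ and $E'\cap\{\lambda_{E,i}=y\}$ have equal measure. So do $A\cap\{\lambda=y\}$ and $E''\cap\{\lambda_{E,i}=y\}$. Since $\lambda$ takes countably many values, (I) gives a relabelling that carries $\lambda$ to $\lambda_{E,i}$ and $A$ into $E''$. On $F_k$ the rule therefore gives mass more than $\delta$ to $E''$, which is disjoint from $H$.

With probability at least $1/64$, infinitely many $F_k$ occur. So the rule is inconsistent at every point of $H$, contradicting the Doob property.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:tuning}}
\begin{proof}
Suppose otherwise, and take $b$ from Theorem~\ref{thm:rules} with $\delta=1/2$. Fix $n\ge1/b$, and put $\alpha=\alpha_n$ and $p=1/|\alpha-1|$. Take disjoint sets $E_1,\dots,E_N$ of total prior mass $b$ with $\Pi(E_j)\propto e^j$. Let $L=j$ on $E_j$ and $L=\infty$ elsewhere. Then $B_L(E_j)=1/N$.

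Since $f_\alpha(0)<\infty$, the minimum is finite and the minimizer gives no mass to $\{L=\infty\}$. By strict convexity its density is constant on each $E_j$. Let $q_j$ be the mass it gives to $E_j$. Whatever the value of $\eta$, the Lagrange conditions give, for some $\tau$,
\[
q_j\propto e^j(\tau-j)_+^{p}\quad(\alpha>1),\qquad q_j\propto e^j(j-\tau)^{-p}\ \text{ with }\tau<1\quad(\alpha<1).
\]
Let $l$ be the largest index with $q_l>0$. If $\alpha>1$, then $\tau-l+i\le i(\tau-l+1)$, so $q_{l-i}\le e^{1-i}i^pq_{l-1}$ for $1\le i<l$. If $\alpha<1$, then $l=N$ and $q_{l-i}\le e^{-i}(1+i)^pq_l$ whenever $l-i\ge2$.

Both bounds are summable in $i$. So there is $w$, depending only on $p$, such that the union $A$ of $E_1$ and the $E_j$ with $l-w\le j\le l$ has mass at least $3/4$. But $B_L(A)\le(w+2)/N\le b$ for large $N$, which contradicts Theorem~\ref{thm:rules}.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:support}}
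\begin{proof}
Let $U$ have the Doob property on all models, and take $b$ from Theorem~\ref{thm:rules} with $\delta=1/2$. The sample space is $[0,1)\cup\{2,3\}$. The parameter $(g,u)$ has Lebesgue density $g$ on $[0,1)$, and splits the remaining mass between $2$ and $3$ in proportions $u$ and $1-u$. Under the prior, $u$ is uniform on $[0,1]$, and $g$ is drawn independently from the following countable list.
\begin{itemize}
\item The function $g=0$ has probability $1-b$.
\item For $j\ge2$, the constant $g=1-1/j$ has probability $b2^{-j}$. Let $A$ be the set of these parameters.
\item For $N\ge2$, divide $[0,1)$ into $2N$ equal intervals. The functions $g=2(1-1/N)\one_S$, where $S$ is a union of $N$ of the intervals, share probability $b/(2N(N-1))$ equally.
\end{itemize}
Adjoin a point $\theta_0$ with $g=1$. This is a model, and $\theta_0$ is in the KL support because $-\log(1-1/j)\to0$. Under $\theta_0$, the loss $L_n$ takes countably many values and $\Pi(L_n<\infty)\le b$. Moreover,
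\[
\int_Ae^{-L_n}d\Pi\le b\sum_{j\ge2}2^{-j}e^{-n/j}\le b\big(e^{-\sqrt n}+2^{1-\sqrt n}\big).
\]
For $N\ge4n^2$, the proportion of sets $S$ that contain all the observations is at least $((N-n)/(2N))^n$. The average likelihood at level $N$ is thus at least $(1-1/N)^n(1-n/N)^n\ge1/2$. Summing over these $N$ gives $\int e^{-L_n}d\Pi\ge b/(16n^2)$.

Hence $B_{L_n}(A)\to0$, and Theorem~\ref{thm:rules} gives $U_n(\Pi,L_n)(A)\le1/2$ for all large $n$. Every parameter outside $A\cup\{\theta_0\}$ has Hellinger affinity at most $1/\sqrt2$ with $\theta_0$, and $\{\theta_0\}$ receives no mass. So the support property fails.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:gp}}
\begin{proof}
Write $\theta_{0,j}^2=v_0j^{-a}z_j^2$. By the strong law we may assume that $\sum_{j\le m}z_j^2\sim m$. Put $\Delta=\frac12\|\theta-\theta_0\|^2$.

\emph{Step 1: small-ball probabilities.} Gaussian integration gives
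\[
-\log\mathbb E_\Pi[e^{-\lambda\Delta}\mid v]=\frac12\sum_j\log(1+\lambda vj^{-a})+\frac12\sum_j\frac{v_0z_j^2}{j^a/\lambda+v}.
\]
Divide by $\lambda^{1/a}$ and let $\lambda\to\infty$. The first sum becomes a Riemann sum. In the second the coefficients of $z_j^2$ are bounded and decreasing, so summation by parts allows us to replace $z_j^2$ by $1$. The limit is
\[
W(v)=\frac12\int_0^\infty\Big[\log(1+vs^{-a})+\frac{v_0}{s^a+v}\Big]ds=\frac I2\big(av^{1/a}+v_0v^{1/a-1}\big),
\qquad I=\int_0^\infty\frac{ds}{1+s^a}.
\]
Each sum is monotone in $v$ and has a continuous limit, so the convergence is uniform on $V$. The unique minimizer of $W$ on $V$ is $v_*$.

For a nonempty relatively open $S\subseteq V$, it follows that $-\log\mathbb E_\Pi[e^{-\lambda\Delta}\mid v\in S]\sim w\lambda^{1/a}$ with $w=\inf_SW$. De Bruijn's Tauberian theorem \cite[Theorem 4.12.9]{BGT87} states that, for a nonnegative random variable, this is equivalent to
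\[
-\log\Pi(\Delta\le t\mid v\in S)\sim(a-1)(w/a)^{a/(a-1)}\,t^{-1/(a-1)}\qquad(t\downarrow0).
\]
Let $S=\{v\in V:|v-v_*|>\varepsilon\}$, which we may assume is nonempty. Applying the above to $V$ and to $S$ gives constants $0<\kappa_0<\kappa_1$ with
\begin{equation}\label{eq:small}
-\log\Pi(\Delta\le t)\sim\kappa_0t^{-1/(a-1)},\qquad-\log\Pi(\Delta\le t,\ v\in S)\sim\kappa_1t^{-1/(a-1)}.
\end{equation}

\emph{Step 2: the posterior.} Up to a constant, $L_n=n\Delta-\sqrt n\,G$, where $G=\sum_j\xi_j\theta_j$ and $\xi=\sqrt n(\bar X_n-\theta_0)$. The law of $\xi$ does not depend on $n$. It therefore suffices to prove that $Q_n(v\in S)\to0$ for each fixed $\xi$ with $\sum_jj^{-a}\xi_j^2<\infty$.

Given $v$, the variable $G$ is centred Gaussian under the prior, with variance bounded in $v$. So $G$ has all moments, and $F_n=\{|G|\le n^{1/4}\}$ satisfies $\Pi(F_n^c)\le2e^{-c'\sqrt n}$ for some $c'>0$. With $c=(\alpha-1)/\eta$, the density \eqref{eq:alphapost} is
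\[
(cn)^p\,\big[t_n-\Delta+G/\sqrt n\big]_+^p.
\]
Its integral is continuous and nondecreasing in $t_n$, with limits $0$ and $\infty$, so a normalizing value $t_n$ exists.

Choose $\kappa\in(\kappa_0,\kappa_1)$, and define $s_n$ by $\kappa s_n^{-1/(a-1)}=p\log n$. On $F_n\cap\{\Delta\le s_n(1-1/\log n)\}$ we have $s_n-\Delta+G/\sqrt n\ge n^{-o(1)}$. By \eqref{eq:small}, replacing $t_n$ by $s_n$ would give total mass at least $n^{p(1-\kappa_0/\kappa)-o(1)}\to\infty$. Hence $t_n\le s_n$ for large $n$, and then
\[
Q_n(v\in S)\le(cn)^p\,\Pi(\Delta\le s_n+n^{-1/4},\ v\in S)+(cn)^p\int_{F_n^c}(1+|G|)^p\,d\Pi.
\]
By \eqref{eq:small}, the first term is $n^{p(1-\kappa_1/\kappa)+o(1)}\to0$. The second tends to zero by the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
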